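# Sharp Bounds on the Lyapunov Exponents of Learned Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned transition model is useful for open-loop control only if it does not amplify errors much faster than the system it imitates. Schramm, Sintov and Boularias stated that the maximal Lyapunov exponent of such a model exceeds the true one by $O(\sqrt\epsilon+r)$, where $\epsilon$ is the training error and $r$ is the covering radius of the data. We show that this is false in general, and we determine which values of the two leading exponents guarantee it. For these values we prove a two-sided bound with an optimal leading constant. The bound holds in every dimension and for all action sequences, and it extends to sums of exponents. It requires neither invertible Jacobians nor uniform hyperbolicity. Explicit systems show that the rate fails for every other pair of leading exponents.

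## I. Introduction

In open-loop planning, a transition model is applied many times to its own output. Its maximal Lyapunov exponent measures how quickly an early error can grow. It is therefore natural to ask how well this exponent is controlled by the one-step training error.

Schramm, Sintov and Boularias [1] raised this question while transferring models between soft robotic hands. Suppose that a system $f$ and its model $\hat f$ have $c$-Lipschitz Jacobians in dimension $N$. Their main theorem states that

$$\lambda_{\hat f}\le\lambda_f+\lim_{n\to\infty}\frac1n\sum_{i=0}^{n}\log\Big(1+\big(4\sqrt{6r^2c^2+\epsilon c}+10rc\big)N\|J_i^{-1}\|\Big),\tag{1}$$

where the $J_i$ are the Jacobians of $f$ along a trajectory. The derivation reorders matrices that do not commute. It also evaluates both systems along one trajectory, although the model follows its own. Both gaps matter: (1) can fail at a common fixed point, and the exponent can converge arbitrarily slowly for a fixed smooth system.

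In this paper, we find when the rate in (1) is correct. Let $\lambda_1\ge\lambda_2$ be the leading exponents of an ergodic measure that attains the maximal exponent. We prove the rate whenever all such measures satisfy

$$\lambda_1\neq0\quad\text{and}\quad\lambda_2<\min(0,\lambda_1),\tag{2}$$

and we give a counterexample for every real pair that violates (2). Nothing is assumed about the rest of the dynamics, which may contain critical points and tangencies.

Our bound is two-sided. It replaces the data term in (1) by $2\sqrt{c\epsilon+c^2r^2}$, with $c$ measured in operator norm. It replaces $N\|J_i^{-1}\|$ by an optimal factor in which only the fastest direction of $J_i$ is inverted. The key idea is that both the system and the model must contain long, uniformly hyperbolic trajectories of maximal growth, and that each can shadow those of the other.

## II. Problem Statement

The state space $\mathcal X$ is an open subset of $\mathbb R^N$, where some coordinates may be angles taken modulo 1. A system is a transition function $x_{k+1}=f(x_k,\mu_k)$ with finitely many actions $\mu$ and a Lipschitz Jacobian $Df$ in the state. We study it on a nonempty compact set $X\subset\mathcal X$ that every action maps into its interior. On a torus, one may take $X=\mathcal X$.

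As in [1], we omit actions from the notation. A trajectory includes its actions, and every supremum over trajectories ranges over all action sequences.

For $1\le p\le N$, let $\wedge^p$ denote the exterior power and define

$$\Lambda_p(f)=\lim_{n\to\infty}\frac1n\log\sup_{x\in X}\|\wedge^pDf^n(x)\|.$$

By subadditivity, the limit is also an infimum. The number $\Lambda_1(f)$ is the maximal Lyapunov exponent, and it bounds the exponent of every trajectory.

Invariant measures are probability measures on pairs consisting of a state in $X$ and an action sequence. An ergodic measure has Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_N\ge-\infty$, and we set $\lambda_{N+1}=-\infty$.

We use the following result [2, Theorem A.3]. If $\phi_n$ is a subadditive sequence of upper semicontinuous functions with values in $[-\infty,\infty)$ over a continuous map of a compact metric space, then

$$\lim_n\frac1n\sup\phi_n=\max_{\nu\text{ invariant}}\ \inf_n\frac1n\int\phi_n\,d\nu,\tag{3}$$

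and an ergodic measure attains the maximum. Thus $\Lambda_p(f)$ is the largest value of $\lambda_1+\dots+\lambda_p$. We call an ergodic measure attaining it *$p$-maximizing*.

The problem is to bound $|\Lambda_p(\hat f)-\Lambda_p(f)|$ in terms of $\epsilon$ and $r$. The supremum over start states cannot be dropped. For example, take an expanding circle map with two fixed points of different multipliers, and let $x_0$ be the weaker one. Preimages of the stronger one are dense, so conjugating by an arbitrarily small rotation raises the exponent of $x_0$ by a fixed amount.

## III. Related Works

### A. Learned Dynamical Models

The question, and the plan of first bounding the Jacobian error from the data, are due to [1]. Park, Yang and Chandramoorthy [3] use shadowing to study the statistical accuracy of models of uniformly hyperbolic systems. Kang, Nguyen and Bui-Thanh [4] observe numerically that accurate Jacobians along the true trajectory do not determine the exponent of the model.

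### B. Growth of Matrix Products

Wirth [5] proved that the joint spectral radius is locally Lipschitz at irreducible sets of matrices. Colbrook and Stepaniants [6] recently proved Hölder continuity with the sharp exponent $1/N$ for arbitrary compact sets in a fixed ball. These results allow the Jacobians to occur in any order, so they concern a growth rate that is generally larger than $\Lambda_1(f)$.

The closest result we know is that of Bochi and Garibaldi [7]. They prove a local Lipschitz bound on the maximal exponent for invertible, irreducible, strongly fiber-bunched cocycles over a fixed hyperbolic map. Like them, we pass through a uniform bound on matrix products. We need no invertibility, irreducibility, bunching or global hyperbolicity, and our underlying map is itself perturbed.

### C. Nonuniform Hyperbolicity

Our proof adapts several classical ideas. Shadowing with slowly varying weights comes from Pesin theory, as used by Katok [8] and Kalinin [9]. The selection of good times is a variant of Pliss's lemma [10]. Repeating a profitable piece of trajectory is a standard device in ergodic optimization, and first-order formulas for exponents go back to Ruelle [11]. Our Jacobian estimate is a sampled form of Landau's inequality.

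## IV. Proposed Analysis

We fix $p$ and write $\wedge=\wedge^p$ and $\lambda=\Lambda_p(f)$. For the maximal exponent, $p=1$ and $\wedge A=A$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of the singular values.

**Definitions.** For matrices $A_0,A_1,\dots$, let $A_{kj}=A_{j-1}\cdots A_k$, with $A_{kk}=I$. A *frame* consists of decomposable $p$-vectors $v_k,\xi_k$ such that

$$v_{k+1}=(\wedge A_k)v_k,\qquad \xi_k=(\wedge A_k)^{\top}\xi_{k+1},\qquad\langle\xi_k,v_k\rangle=1.$$

Let $E_k$ be the $p$-plane of $v_k$, and let $F_k$ be the orthogonal complement of the $p$-plane of $\xi_k$. The projection $P_k$ onto $E_k$ along $F_k$ satisfies $P_{k+1}A_k=A_kP_k$. Put

$$R_k=(A_k|_{E_k})^{-1}P_{k+1}.$$

A *fastest trajectory* is an infinite trajectory of $f$ in $X$, together with a frame for its Jacobians such that $|v_k|=O(e^{k\lambda})$ and $|\xi_k|=O(e^{-k\lambda})$. Define

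$$\kappa_p(f)=\sup_{\text{fastest trajectories}}\ \limsup_{n\to\infty}\frac1n\sum_{k<n}\|R_k\|_*.$$

For $p=1$ and invertible Jacobians $J_k$, the summand is $\|J_k^{-1}P_{k+1}\|$.

**Assumptions.**

1. The function $D\hat f-Df$ is $M$-Lipschitz, where $M>0$ is fixed. In the setting of (1), one may take $M=2c$.
2. For each action, $|\hat f-f|\le\epsilon$ on a set $\mathcal D\subset\mathcal X$, and every point of $\mathcal X$ is within $r$ of a point of $\mathcal D$.
3. One of the following holds:
   - (a) every $p$-maximizing measure of $f$ has $\lambda_p>0>\lambda_{p+1}$;
   - (b) $\Lambda_1(f)<0$, and every $p$-maximizing measure of $f$ has $\lambda_p>\lambda_{p+1}$.

For $p=1$, Assumption 3 is condition (2). In all cases it implies that $\lambda$ is finite.

**Theorem 1.** *Let $b=\sqrt{2M\epsilon+M^2r^2}$. Under these assumptions, $\kappa_p(f)$ is finite. For all sufficiently small $b$, the model maps $X$ into itself and*

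$$|\Lambda_p(\hat f)-\Lambda_p(f)|\le\big(\kappa_p(f)+o(1)\big)\,b.$$

*The term $o(1)$ tends to zero with $b$, uniformly over models and data sets.*

*Proof.* Throughout, $C$ denotes a constant that is independent of the model and of the length of any trajectory.

**Step 1: The one-step errors.** Let $h=\hat f-f$. For small $b$, we claim that on $X$,

$$\|Dh\|\le b,\qquad |h|\le\frac{3b^2}{2M}.\tag{4}$$

We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by a limit. Fix $x\in X$. The ball of radius $3b/M$ about $x$ lies in $\mathcal X$. Put $\gamma=\|Dh(x)\|$, and choose unit vectors $e,e'$ so that $\varphi=\langle e',h\rangle$ has gradient $\gamma e$ at $x$.

There are data points $x\pm z_\pm$ with $|z_\pm-be/M|\le r$. Since $r<b/M$, we have $\langle e,z_\pm\rangle>0$. Taylor's formula gives

$$\begin{aligned}\pm\big(\varphi(x\pm z_\pm)-\varphi(x)\big)&\ge(\gamma-b)\langle e,z_\pm\rangle+\frac{b^2}{2M}-\frac M2\Big|z_\pm-\frac{be}M\Big|^2\\&\ge(\gamma-b)\langle e,z_\pm\rangle+\epsilon.\end{aligned}$$

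The two left sides add up to at most $2\epsilon$, so $\gamma\le b$. Comparison with a data point within $r$ of $x$ then gives $|h(x)|\le\epsilon+br+Mr^2/2\le3b^2/(2M)$.

**Step 2: A uniform form of Assumption 3.** In case (a), let $\omega(A)$ be the maximum of $\|\wedge^{p-1}A\|$ and $\|\wedge^{p+1}A\|$. In case (b), let it be their geometric mean. Here $\|\wedge^0A\|=1$ and $\|\wedge^{N+1}A\|=0$. In both cases $\omega$ is submultiplicative, and singular values show that

$$\|\wedge^2(\wedge A)\|=\|\wedge^{p-1}A\|\,\|\wedge^{p+1}A\|\le\omega(A)^2.\tag{5}$$

Let $L(\nu)$ and $W(\nu)$ be the integrated growth rates of $\|\wedge Df^n\|$ and $\omega(Df^n)$ under an invariant measure $\nu$. Both are upper semicontinuous and bounded above. By Assumption 3 and ergodic decomposition, $L(\nu)=\lambda$ implies $W(\nu)<\lambda$.

It follows that $\max_\nu(W+TL)<(1+T)\lambda$ for some $T\ge1$. Otherwise, there would be measures $\nu_T$ with $W(\nu_T)\ge\lambda$ and $L(\nu_T)\to\lambda$, and a weak limit would contradict the preceding implication.

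Choose $\tau>0$ so that this maximum is less than $(1+T)\lambda-11\tau$. In case (b), also require $\Lambda_1(f)<-10\tau$. Set

$$\sigma=\frac{\tau}{1+T},\qquad\eta=\frac\sigma8.$$

By (3), there is an $m$ such that every $A=Df^m(x)$ with $x\in X$ strictly satisfies

$$\begin{gathered}\|\wedge A\|\le e^{m(\lambda+\eta)},\qquad\omega(A)\|\wedge A\|^T\le e^{m((1+T)\lambda-11\tau)},\\ \text{and, in case (b),}\quad\|A\|\le e^{-10m\tau}.\end{gathered}\tag{6}$$

Fix a compact $X_0\subset\operatorname{int}X$ whose interior contains $f(X)$. Let $\mathcal N$ consist of the systems $g$ that satisfy Assumption 1 and lie in a fixed small $C^1$ neighborhood of $f$ on $X$. We choose this neighborhood so that $g(X)\subset X_0$ and (6) holds for $Dg^m$. By (4), $\hat f\in\mathcal N$ for small $b$.

**Step 3: Estimates for frames.** For any frame and $k\le j$, put

$$q_k=|v_k||\xi_k|\ge1,\quad s_k=\frac{|v_{k+1}|}{|v_k|},\quad d_{kj}=\omega(A_{kj})\frac{|v_k|}{|v_j|},\quad\Pi_k=v_k\xi_k^{\top}.$$

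The product of the cosines of the principal angles between $E_k$ and $F_k^\perp$ is $1/q_k$. The smallest cosine is $1/\|P_k\|$. Hence $\|I-P_k\|\le\|P_k\|\le q_k$. In case (a),

$$\|(I-P_j)A_{kj}\|\le q_jd_{kj},\qquad\|(A_{kj}|_{E_k})^{-1}P_j\|\le q_jd_{kj}.\tag{7}$$

The first inequality follows from $\operatorname{dist}(A_{kj}y,E_j)=|A_{kj}y\wedge v_j|/|v_j|\le d_{kj}|y|$. For the second, the singular values of $A_{kj}|_{E_k}$ have product $|v_j|/|v_k|$, and the largest $p-1$ have product at most $\omega(A_{kj})$.

Apply the first argument in the space $\wedge^p\mathbb R^N$ and use (5). In both cases, this gives

$$\|(I-\Pi_j)(\wedge A_{kj})\|\le q_jd_{kj}^2\frac{|v_j|}{|v_k|}.\tag{8}$$

Since $\Pi_j(\wedge A_{kj})=v_j\xi_k^\top$, the triangle inequality yields

$$q_k\le\|\wedge A_{kj}\|\frac{|v_k|}{|v_j|}+q_jd_{kj}^2.\tag{9}$$

Also, $\wedge R_k=v_k\xi_{k+1}^\top$, so $\langle\xi_{k+1},(\wedge B)v_k\rangle=\det(R_kB|_{E_k})$ for every matrix $B$. Differentiating at $B=A_k$ gives

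$$\operatorname{tr}(R_kY)=\frac d{dt}\Big|_{t=0}\langle\xi_{k+1},\wedge(A_k+tY)v_k\rangle,\qquad\|R_k\|_*\le p\|A_k\|^{p-1}\frac{q_{k+1}}{s_k}.\tag{10}$$

In particular, $R_k$ depends continuously on $A_k,v_k,\xi_{k+1}$.

Finally, any finite sequence with $\wedge A_{0n}\ne0$ has a *singular frame*. Take $v_0$ to be the wedge of the top $p$ right singular vectors of $A_{0n}$, and put $\xi_n=v_n/|v_n|^2$. Then $|v_0|=1$, $|v_n|=\|\wedge A_{0n}\|$ and $q_0=q_n=1$.

**Step 4: Shadowing with weights.** Fix $K\ge1$. Let $w_0,\dots,w_n\ge1$ satisfy $w_j\le e^{\tau|j-k|}w_k$. Consider matrices with a frame such that

$$\|A_k\|\le K,\quad q_k\le Kw_k,\quad s_k^{-1}\le Kw_k,\quad d_{kj}\le Kw_ke^{-10\tau(j-k)}.\tag{11}$$

In case (b), we include $\|A_{kj}\|\le Ke^{-10\tau(j-k)}$ in (11). By (10), $\|R_k\|_*\le Cw_k^2$.

Let $\Phi_k$ be maps with $K$-Lipschitz Jacobians on the ball of radius $1/K$ about $0$. Suppose that, for some $\rho'\le\rho$,

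$$|\Phi_k(0)|\le\rho'w_k^{-6},\qquad\|D\Phi_k(0)-A_k\|\le\rho w_k^{-6}.$$

We claim that if $\rho\le\rho_0$, there is an orbit $e_{k+1}=\Phi_k(e_k)$ in this ball whose Jacobians $B_k=D\Phi_k(e_k)$ satisfy

$$\|B_k-A_k\|\le\rho w_k^{-6}+C\rho'w_k^{-4},\tag{12}$$

$$\log\|\wedge B_{0n}\|\ge\log\frac{|v_n|}{|v_0|}+\sum_{k<n}\operatorname{tr}\big(R_k(B_k-A_k)\big)-C\rho^2\sum_{k<n}w_k^{-2}-1.\tag{13}$$

Here $\rho_0>0$ and $C$ depend only on $K,\tau,N$.

To construct the orbit in case (a), put $G_{jk}=(I-P_j)A_{kj}$ for $k\le j$, and $G_{jk}=-(A_{jk}|_{E_j})^{-1}P_k$ for $k>j$. In case (b), use $A_{kj}$ and $0$, respectively. Then $e_j=\sum_{k=1}^nG_{jk}y_k$ solves $e_{j+1}=A_je_j+y_{j+1}$. By (7) and (11),

$$\|G_{jk}\|\le K^2w_k^2e^{-9\tau|j-k|}.$$

Writing $\|e\|_{(i)}=\max_kw_k^i|e_k|$, we obtain $\|Gy\|_{(4)}\le C\|y\|_{(6)}$.

Consider the map $e\mapsto Gy$, where $y_{k+1}=\Phi_k(e_k)-A_ke_k$. Its value at $0$ has $\|\cdot\|_{(4)}$-norm at most $C_0\rho'$ for a constant $C_0$. On the ball $\|e\|_{(4)}\le2C_0\rho'$, the matrices $D\Phi_k(e_k)$ satisfy (12), so the map is $C\rho$-Lipschitz. For small $\rho$ it is a contraction of this ball. Its fixed point is the required orbit.

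To prove (13), put $Z_k=\wedge B_k-\wedge A_k$, so that $\|Z_k\|\le C\rho w_k^{-4}$. We show inductively that

$$(\wedge B_{0k})v_0=a_k(v_k+u_k),\qquad a_k>0,\quad\langle\xi_k,u_k\rangle=0,\quad|u_k|\le|v_k|/2,$$

starting from $a_0=1$ and $u_0=0$. Suppose that this holds for all $k<j$. For these $k$,

$$a_{k+1}=a_k(1+\delta_k),\qquad\delta_k=\langle\xi_{k+1},Z_k(v_k+u_k)\rangle.$$

Since $|\xi_{k+1}||v_k|=q_{k+1}/s_k\le Cw_k^2$, we have $|\delta_k|\le C\rho w_k^{-2}$. Thus $1+\delta_k\ge e^{-\tau}$ for small $\rho$. The other component is

$$a_ju_j=\sum_{k<j}a_k(I-\Pi_j)(\wedge A_{k+1,j})Z_k(v_k+u_k).$$

Using (8) and (11), we get

$$\frac{|u_j|}{|v_j|}\le2\sum_{k<j}e^{\tau(j-k)}q_jd_{k+1,j}^2\frac{\|Z_k\|}{s_k}\le C\rho\sum_{k<j}e^{-19\tau(j-k)}\frac{w_j}{w_k}\le C\rho.$$

This closes the induction. The improved bound $|u_k|\le C\rho|v_k|$ and (10) now give

$$\log(1+\delta_k)=\operatorname{tr}\big(R_k(B_k-A_k)\big)+O(\rho^2w_k^{-2}).$$

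Summing over $k$ and using $|v_n+u_n|\ge|v_n|/2$ proves (13).

**Step 5: A uniform bound on products.** We show that for all $g\in\mathcal N$, $x\in X$ and $n\ge0$,

$$\|\wedge Dg^n(x)\|\le C\exp\big(n\max\{\Lambda_p(g),\lambda-\eta\}\big).\tag{14}$$

It suffices to treat $x\in X_0$ and multiples of $m$. In this step only, we replace $g$ by $g^m$ and multiply $\lambda,\tau,\sigma,\eta$ by $m$. Then (6) holds with $m=1$.

Fix $\beta>\max\{\Lambda_p(g),\lambda-\eta\}$. Call $\log\|\wedge Dg^n(x)\|-n\beta$ the *score* of a trajectory of length $n$. Since $\beta>\Lambda_p(g)$, the score attains a maximum $H$ among finite trajectories starting in $X_0$. We will bound $H$ independently of $g$ and $\beta$. Assume $H>0$, and take a maximizing trajectory $x_0,\dots,x_n$ with Jacobians $A_k$ and its singular frame.

*Good times.* Put $s_k^*=|\xi_k|/|\xi_{k+1}|$ and

$$\Delta_k=(\lambda+\eta-\log s_k)+(\lambda+\eta-\log s_k^*).$$

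Both terms are nonnegative by (6). Hence, again by (6),

$$\log s_k\ge\lambda+\eta-\Delta_k,\quad\Big|\log\frac{q_{k+1}}{q_k}\Big|\le\Delta_k,\quad d_{k,k+1}\le e^{(1+T)\Delta_k-11\tau}.\tag{15}$$

Call $t\in\{0,\dots,n-1\}$ *good* if $\sum_{k\in I}\Delta_k\le\sigma|I|$ for every interval $I\subset\{0,\dots,n-1\}$ containing $t$. At a good time, (9) with $j=t+1$ and (15) give $q_t\le e^\tau+e^{-19\tau}q_t$. Therefore

$$q_t\le q_*:=\frac{e^\tau}{1-e^{-19\tau}}.$$

Define

$$S_k=\log|v_k|-\tfrac12\log q_k-k\beta.$$

Then $S_0=0$, $S_n=H$ and $S_{k+1}-S_k\le2\eta-\Delta_k/2$.

A maximal run $I$ of times that are not good is a union of intervals on which $\Delta$ has average greater than $\sigma$. A minimal subcover covers each point at most twice. Thus $\sum_I\Delta_k\ge\sigma|I|/2=4\eta|I|$, and $S$ does not increase across the run.

List the good times in order, followed by $n$. Along this list, $S$ starts at a nonpositive value, rises by at most $2\eta$ at a time, and ends at $H$. Fix $D>2\eta$. For each level $0,D,2D,\dots$ below $H$, select the entry just before the first one at which $S$ exceeds that level. We obtain at least $H/D$ good times, any two of which satisfy

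$$S_t-S_{t'}>D-2\eta\qquad(t'<t).\tag{16}$$

*Repeating a piece.* Suppose that $t'<t$ are good and that $(x_t,P_t)$ is close to $(x_{t'},P_{t'})$. Put

$$Q=P_{t'}P_t+(I-P_{t'})(I-P_t)=I+(P_{t'}-P_t)(2P_t-I).$$

Since $\|P_t\|\le q_*$, sufficient closeness gives $|x_t-x_{t'}|\le\rho$ and $\|Q-I\|\le\rho$, for a small $\rho$ to be chosen. We have $QP_t=P_{t'}Q$, so $Q$ maps $E_t,F_t$ onto $E_{t'},F_{t'}$. Write $(\wedge Q)v_t=\theta v_{t'}$. The sequence

$$A_0,\dots,A_{t-1},\ Q,\ A_{t'},\dots,A_{n-1}$$

has a frame, given by $(v_k,\xi_k)$ before $Q$ and by $(\theta v_k,\xi_k/\theta)$ after it. For small $\rho$, the step $Q$ has $1/2\le s\le2$ and $d\le2$.

Index this sequence from $0$, assign $\Delta=0$ to the step $Q$, and let $w_k=e^{\tau|k-t|}$. Because $t$ and $t'$ are good, $\Delta$ has average at most $\sigma$ on every interval containing the new index $t$. Consequently,

$$\sum_{k\le i<j}\Delta_i\le\sigma\big(|k-t|+j-k+1\big).$$

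Multiplying the bounds in (15) gives $d_{kj}\le Cw_ke^{-10\tau(j-k)}$. Since $q\le q_*$ on both sides of $Q$, we also get $q_k,s_k^{-1}\le Cw_k$. The extra condition in case (b) follows from (6). Thus (11) holds with a constant $K$ independent of $g,\beta,n,t,t'$ and $\rho$.

Enlarge $K$ so that the balls of radius $1/K$ about points of $X_0$ lie in $X$ and $Dg$ is $K$-Lipschitz on them. Now fix $\rho'=\rho\le\rho_0$.

At an ordinary step based at $x_i$, use the map $e\mapsto g(x_i+e)-x_{i+1}$. At the step $Q$, use $e\mapsto e+x_t-x_{t'}$, which only changes the base point. Step 4 produces a true trajectory of $g$ of length $n+t-t'$.

The sums in (13) are bounded, because each term is $O(w_k^{-2})$. Also $|\theta|\ge|v_t|/(2|v_{t'}|)$. The new trajectory therefore has score at least $H+S_t-S_{t'}-C$. Removing its first step costs at most $2\eta$ and makes it start in $X_0$. Maximality of $H$ gives

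$$S_t-S_{t'}\le C_*\tag{17}$$

for a uniform constant $C_*>0$.

At good times, the pairs $(x_t,P_t)$ lie in a fixed compact set. Cover it by $n_*$ sets small enough for the preceding argument, and take $D=C_*+2\eta$. By (16) and (17), each set contains the pair of at most one selected time. Hence $H\le Dn_*$. Letting $\beta$ decrease proves (14).

**Step 6: Comparing the two systems.** Suppose that a trajectory of $g\in\mathcal N$ has a frame with

$$|v_k|\le C_1e^{k\beta},\qquad|\xi_k|\le C_1e^{-k\beta},\qquad\beta\ge\lambda-\eta.\tag{18}$$

Since $q_k\ge1$, we have $|v_k|\ge C_1^{-1}e^{k\beta}$. Thus $q_k$ and $s_k^{-1}$ are bounded. By (6),

$$d_{kj}\le\omega(A_{kj})\|\wedge A_{kj}\|^T\Big(\frac{|v_k|}{|v_j|}\Big)^{1+T}\le Ce^{-10\tau(j-k)}.$$

So (11) holds with $w_k=1$ and with $K$ depending on $C_1$.

Now suppose that $\beta=\Lambda_p(g)\ge\lambda-\eta$. By subadditivity, for every $n$ there is a trajectory in $X_0$ with $\|\wedge A_{0n}\|\ge e^{n\beta}$. By (14), its singular frame satisfies $|v_k|\le Ce^{k\beta}$ and $|\xi_k|\le Ce^{(n-k)\beta}/|v_n|$. Hence (18) holds with a uniform $C_1$.

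Choose one such segment for each $n$, and let $\bar\kappa(g)$ be the upper limit of their averages $\frac1n\sum_{k<n}\|R_k\|_*$. By (10), all the summands are uniformly bounded.

Let $\{g,g'\}=\{f,\hat f\}$. Apply Step 4 along these segments with $\Phi_k(e)=g'(x_k+e)-x_{k+1}$. By (4), we may take $\rho=b$ and $\rho'=3b^2/(2M)$. Dividing (13) by $n$, using (12), and letting $n\to\infty$ gives

$$\Lambda_p(g')\ge\Lambda_p(g)-\bar\kappa(g)\,b-Cb^2.\tag{19}$$

First take $g=f$. For small $b$ this yields $\Lambda_p(\hat f)\ge\lambda-\eta$, so we may also take $g=\hat f$. In particular, $|\Lambda_p(\hat f)-\lambda|\le Cb$.

**Step 7: The leading constant.** A diagonal limit of the segments for $g=f$ is a fastest trajectory, so such trajectories exist.

On any fastest trajectory, put $\gamma_k=e^{-k\lambda}|v_k|$ and $\bar\gamma=\limsup\gamma_k\in(0,\infty)$. By Step 6, $q_jd_{kj}^2\to0$ as $j\to\infty$. Hence (9) and (14) give $q_k\le C\gamma_k/\bar\gamma$, with the constant of (14). It follows that $q_{k+1}/s_k\le Ce^{-\lambda}\gamma_k/\bar\gamma$. By (10), $\kappa:=\kappa_p(f)$ is finite.

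It remains to show that $\bar\kappa(g)\le\kappa+o(1)$ in (19). Otherwise, there are $\delta>0$, models $\hat f_i$ with $b_i\to0$, and systems $g_i\in\{f,\hat f_i\}$ having chosen segments of lengths $n_i\to\infty$ with averages above $\kappa+2\delta$.

Restart each segment where the partial sums of $\|R_k\|_*-\kappa-\delta$ are smallest. Every average from this new start is at least $\kappa+\delta$. The remaining terms are bounded and sum to at least $\delta n_i$, so their number tends to infinity.

Rescale the frames to have $|v_0|=1$ at the new start. They still satisfy (18) with a uniform constant, and $\Lambda_p(g_i)\to\lambda$. A diagonal limit of the states, actions and frames is a fastest trajectory of $f$ whose averages are all at least $\kappa+\delta$. This contradicts the definition of $\kappa$. $\square$

Assumption 3 can often be checked without knowing the maximizing measures. The theorem also controls $\Sigma(f)=\max\{0,\Lambda_1(f),\dots,\Lambda_N(f)\}$, which is the largest sum of positive exponents over ergodic measures.

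**Corollary 2.** *Suppose that Assumptions 1 and 2 hold.*

1. *Theorem 1 applies with $p=1$ if $N=1$ and $\Lambda_1(f)\notin\{0,-\infty\}$. It also applies if $N\ge2$ and $\Lambda_1(f)>\max\{0,\Lambda_2(f)\}$.*
2. *If no ergodic measure attaining $\Sigma(f)$ has a zero exponent, then $|\Sigma(\hat f)-\Sigma(f)|=O(b)$.*

*Proof.* In the first part, the case $N=1$ is immediate. Otherwise, a 1-maximizing measure has $\lambda_2\le\Lambda_2(f)-\Lambda_1(f)<0$.

For the second part, suppose that $\Lambda_p(f)=\Sigma(f)$. Every $p$-maximizing measure then attains $\Sigma(f)$ and has $\lambda_p\ge0\ge\lambda_{p+1}$. Both inequalities are strict by hypothesis, so Theorem 1 applies. Every other $\Lambda_p$ is upper semicontinuous in the $C^1$ topology, being an infimum of continuous functions. It therefore stays a fixed distance below $\Sigma(f)$ for small $b$. $\square$

In particular, the bound holds for every two-dimensional system with $|\det Df|\le1$ and $\Lambda_1(f)>0$. This includes the standard map with any nonzero coupling, and any dissipative Hénon map on a trapping region containing a saddle.

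## V. Evaluation

We test the bound against explicit models. We first show that its leading constant is attained.

**Theorem 3.** *Let $f$ satisfy Assumption 3. Suppose that $\kappa_p(f)$ is attained on a fastest trajectory for which $(x_k,\mu_k,R_k)$ is periodic and no state-action pair repeats within a period. Then for every $M>0$ and all small $\epsilon,r$, there are a model and data sets satisfying Assumptions 1 and 2 with*

$$\Lambda_p(\hat f)\ge\Lambda_p(f)+\kappa_p(f)\,b-O(b^2).$$

*Proof.* We may assume $b>0$. Let $\psi_0$ be the odd function of period $4b/M$ that equals $bt-Mt^2/2$ on $[0,2b/M]$. Its derivative is $M$-Lipschitz, and $|\psi_0|>\epsilon$ only at distance less than $r$ from an extremum.

Multiply $\psi_0$ by a fixed smooth cutoff with values in $[0,1]$ that has small support and equals 1 near $0$. After multiplying by a further factor $1-O(b)$, we obtain a function $\psi$ with $|\psi|\le|\psi_0|$, $|\psi''|\le M$ and $\psi'(0)=b-O(b^2)$. Define

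$$h_0(x)=\psi(|x|)\frac x{|x|},\qquad h_0(0)=0.$$

This map is $C^1$, and $Dh_0(0)=\psi'(0)I$.

Write $t=|x|$ and $\zeta=(\psi/t)'=t^{-2}\int_0^ts\psi''(s)\,ds$, so that $|\zeta|\le M/2$. For a unit vector $u$ and $a=\langle u,x/t\rangle$, differentiation gives, almost everywhere,

$$\begin{aligned}|D^2h_0[u,u]|^2&=\big(a^2\psi''+(1-a^2)\zeta\big)^2+4a^2(1-a^2)\zeta^2\\&\le M^2\big(1-\tfrac34(1-a^2)^2\big)\le M^2.\end{aligned}$$

Since $D^2h_0$ is symmetric, $Dh_0$ is $M$-Lipschitz.

Choose orthogonal matrices $U_k$ with $\operatorname{tr}(R_kU_k)=\|R_k\|_*$. For each $k$ in one period, add $U_kh_0(x-x_k)$ to $f(x,\mu_k)$. The supports for each action are disjoint if the cutoff is narrow enough. Let $\mathcal D=\{|\hat f-f|\le\epsilon\}$. Moving radially shows that every point is within $r$ of $\mathcal D$.

The periodic trajectory is unchanged, and its Jacobians change by $\psi'(0)U_k$. Applying (13) to the linear maps $\Phi_k=D\hat f(x_k)$ proves the claim. $\square$

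For example, the hypothesis holds for the torus map with matrix $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Along every fastest trajectory, $P_k$ tends to the orthogonal projection onto the expanding eigenline, so $\kappa_1=(3-\sqrt5)/2\approx0.38$. The factor $N\|J_i^{-1}\|$ in (1) is $3+\sqrt5\approx5.24$.

Next, we show that condition (2) cannot be relaxed.

**Theorem 4.** *Let $\alpha_1\ge\alpha_2$ be any real pair that violates (2). There is a smooth two-dimensional system with one action whose only 1-maximizing measure is a fixed point with exponents $\alpha_1,\alpha_2$, and which has the following property. For some $M$ and all small $\epsilon>0$, there is a model satisfying Assumption 1 with $|\hat f-f|=O(\epsilon)$ everywhere, such that $\Lambda_1(\hat f)-\Lambda_1(f)$ is at least a positive constant times the quantity below.*

| Case | Exponents | Lower bound |
|---|---|---|
| (i) | $\alpha_1\ge\alpha_2=0$ | $\vartheta(\epsilon)$, for any increasing homeomorphism $\vartheta$ of $[0,1]$ given in advance |
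| (ii) | $\alpha_1>\alpha_2>0$ | $1/\log(1/\epsilon)$ |
| (iii) | $\alpha_1=\alpha_2\ne0$ | $\epsilon^{1/4}$ |
| (iv) | $\alpha_1=0>\alpha_2$ | $\sqrt\epsilon\,\log(1/\epsilon)$ |

*Thus the rate $O(\sqrt\epsilon+r)$ fails in every case, even with arbitrarily dense data.*

*Proof.* For the first two cases, we use maps of the cylinder of the form

$$f(x,y)=\big(\Gamma(x),\,e^{\phi(x)}\tanh y\big),\qquad x\in\mathbb R/\mathbb Z,$$

with $X=\{|y|\le1+\max e^\phi\}$. The Jacobian is triangular. The exponents of an ergodic measure are therefore the integrals of $\log|\Gamma'|$ and $\phi(x)-2\log\cosh y$.

*(i)* Choose a smooth periodic $s$ with $s(0)=0$, $|s'|<1$ and $0<s(x)\le\vartheta^{-1}(\sin^2\pi x)$ for $x\ne0$. A sum of bump functions with sufficiently small coefficients has these properties. Put $\Gamma(x)=x+s(x)$ and $\phi(x)=\alpha_1+\sin^2\pi x$.

Every invariant measure lives on $x=0$. The origin is the only maximizing measure, and when $\alpha_1=0$ it is the only invariant measure.

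Choose $x_\epsilon$ with $\sin^2\pi x_\epsilon=\vartheta(\epsilon)$, and subtract the constant $s(x_\epsilon)\le\epsilon$ from $\Gamma$. The resulting model fixes $(x_\epsilon,0)$, with vertical exponent $\alpha_1+\vartheta(\epsilon)$.

*(ii)* Let $a=e^{\alpha_2}$ and fix $z\in(1/a,1)$. Define a lift of $\Gamma$ by $\Gamma(0)=0$ and a smooth periodic derivative with $\Gamma'(0)=a$ and $-1<\Gamma'\le a$. On $[0,z)$, choose $\Gamma'$ positive and nonincreasing, with integral 1. On $(z,1)$, choose it first negative and then positive, with integral 0.

Then $\Gamma(z)=1$, $\Gamma(x)\ge x/z$ on $[0,z]$, and $\Gamma$ maps $(z,1)$ into itself. No invariant measure gives mass to $(0,z]$. Choose $\phi>\alpha_1$ on $(0,z)$ and $\phi<\alpha_1$ on $(z,1)$, with $\phi(0)=\phi(z)=\alpha_1$. The origin is then the only maximizing measure.

Let $z_0=z$, and let $z_{k+1}\in(0,z)$ be the preimage of $z_k$. We have $z_k\le z^{k+1}$. Fix a bump function $\chi$ supported in $(z_1,1)$ with $\chi(z)=1$. For $k=\lceil\log\epsilon/\log z\rceil$, replace $\Gamma$ by $\Gamma+z_k\chi$. This change is $O(\epsilon)$ in $C^2$.

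The model has the periodic orbit $z_k\to\dots\to z_0\to z_k$ on $y=0$. Its vertical exponent is at least $\alpha_1+(\phi(z_1)-\alpha_1)/(k+1)$.

*(iii)* Let $a=e^{\alpha_1}$. On the plane, with $X$ a large disk, take

$$f(x,y)=\frac{(ax+y,\ ay)}{\sqrt{1+x^2+y^2}}.$$

Off the line $y=0$, the ratio $x/y$ increases by $1/a$ at each step. On this line, the map is increasing. Hence every ergodic measure is a fixed point. Fixed points other than the origin exist only for $a>1$, and their multipliers are $a^{-2}$ and $1$. Thus only the origin is maximizing.

Add $Uh_0$ to $f$, where $U$ swaps the coordinates and $h_0$ is the map from Theorem 3 with $M=1$ and $r=0$. The origin remains fixed, and its Jacobian has the eigenvalue

$$a+\sqrt{\psi'(0)\big(1+\psi'(0)\big)},\qquad\psi'(0)\sim\sqrt{2\epsilon}.$$

*(iv)* Choose a smooth degree-one circle map whose lift satisfies $\Gamma(x)=x+x^2$ near $0$, $x<\Gamma(x)\le1$ on $(0,1)$, and $\Gamma=1$ on $Z=[1/3,2/3]$. Put $f(x,y)=(\Gamma(x),e^{\alpha_2}y)$ and $X=\{|y|\le1\}$. The origin is the only invariant measure.

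Let $\chi\ge0$ be a bump function supported in $Z$ and equal to 1 on a subinterval. Replace $\Gamma$ on $[0,1]$ by

$$\hat\Gamma(x)=\Gamma(x)+\epsilon+3\epsilon\,\chi(x)\sin^2(x/\sqrt\epsilon).$$

The change is $O(\epsilon)$, and its second derivative is bounded independently of $\epsilon$. For a constant $c_0>0$, there are $\ell\ge c_0\epsilon^{-1/2}$ disjoint subintervals of $Z$ that are each mapped onto $[\epsilon,4\epsilon]$ modulo 1.

Let $z_k=\hat\Gamma^k(\epsilon)$ on the lift, and let $n$ be the last index with $z_n\le1/3$. On $[0,1/3]$ we have $\hat\Gamma(x)-x\ge\epsilon+c_1x^2$ for some $c_1>0$. The sequence therefore reaches $\sqrt\epsilon$ within $\epsilon^{-1/2}$ steps. From then until time $n$, the quantity $1/z_k$ decreases by at least a fixed positive amount per step. Thus $n=O(\epsilon^{-1/2})$.

Either $z_{n+1}>2/3$, or $z_{n+1}\in Z$ and $z_{n+2}\ge1$. Since $z_0,z_1,z_2\in[\epsilon,4\epsilon]$, the image $\hat\Gamma^n([\epsilon,4\epsilon])$ contains $Z$. Hence $\hat\Gamma^{(n+1)j}$ maps each of $\ell^j$ disjoint subintervals of $Z$ over $Z$. Applying the mean value theorem to the shortest one gives

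$$\Lambda_1(\hat f)\ge\frac{\log\ell}{n+1},$$

which is the required bound. $\square$

The systems in cases (i) and (iii) have invertible Jacobians on $X$, so they contradict (1). In case (iii), the failure occurs at a fixed point shared by the system and the model. Therefore (1) also fails when it is read as a statement about a single trajectory.

## VI. Conclusion

Small one-step error on dense data does not by itself give a rate for the maximal Lyapunov exponent of a learned model. In this work, we showed that condition (2) is exactly what the two leading exponents must satisfy to guarantee the rate $\sqrt\epsilon+r$. We also obtained a two-sided bound with an optimal leading constant and extended it to sums of exponents.

The bound is asymptotic, and its threshold on $b$ depends on the system. It concerns the fastest trajectories, which need not be typical. Future directions include computing the threshold from data, and deciding whether $\kappa_p(f)$ remains optimal for an individual system when no periodic trajectory attains it.

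## References

[1] L. Schramm, A. Sintov, and A. Boularias, "Learning to transfer dynamic models of underactuated soft robotic hands," arXiv:2005.10418, 2020.

[2] I. D. Morris, "Mather sets for sequences of matrices and applications to the study of joint spectral radii," *Proc. London Math. Soc.*, vol. 107, 2013. arXiv:1109.4615.

[3] J. Park, N. Yang, and N. Chandramoorthy, "When are dynamical systems learned from time series data statistically accurate?" arXiv:2411.06311, 2024.

[4] S. Kang, H. V. Nguyen, and T. Bui-Thanh, "Second-order consistency for learning chaotic dynamics via randomized Jacobian matching," arXiv:2606.01596, 2026.

[5] F. Wirth, "The generalized spectral radius and extremal norms," *Linear Algebra Appl.*, vol. 342, 2002.

[6] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: Twenty problem resolutions," arXiv:2611.40370, 2026.

[7] J. Bochi and E. Garibaldi, "Extremal norms for fiber-bunched cocycles," *J. Éc. polytech. Math.*, vol. 6, 2019. arXiv:1808.02804.

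[8] A. Katok, "Lyapunov exponents, entropy and periodic orbits for diffeomorphisms," *Publ. Math. IHÉS*, vol. 51, 1980.

[9] B. Kalinin, "Livšic theorem for matrix cocycles," *Ann. of Math.*, vol. 173, 2011.

[10] V. A. Pliss, "On a conjecture of Smale," *Differ. Uravn.*, vol. 8, 1972.

[11] D. Ruelle, "Analyticity properties of the characteristic exponents of random matrix products," *Adv. Math.*, vol. 32, 1979.
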